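# A sparsification lemma for metric labeling with bounded edge weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each vertex of a simple graph with $n$ vertices must receive a color from its own list, and each edge costs its weight times the distance between the colors of its endpoints. Integer assignment costs are allowed. Suppose that the distance is a fixed integer metric on a finite set of colors and that the edge weights are bounded integers. We prove that, by shortening lists, any instance can be reduced to $2^{O(n\log\Delta/\sqrt\Delta)}$ instances of maximum degree $\Delta$, without losing any coloring whose cost is within $n$ of the optimum. For this guarantee the exponent is optimal up to the factor $\log\Delta$. For the discrete metric only the lists, and not the set of colors, need to be of bounded size.

It follows that, if 3-SAT can be solved in subexponential time, then these problems can be solved exactly in time subexponential in $n$ on graphs of any density. This includes unweighted Multiway Cut with a fixed number of terminals. With no hypothesis on 3-SAT, a fixed metric and bounded weights allow time $2^{O((n\log n)^{2/3})}$ on chordal graphs, up to a polynomial factor.

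## 1 Introduction

Suppose that $n$ operations are to be distributed among $p$ machines, that each operation can run only on some of them, and that a transfer is paid whenever two related operations end up on different machines. Nicosia and Pacifici [15] solve this problem in polynomial time when the relations form a graph of bounded treewidth. For arbitrary graphs they propose an enumeration tree with up to $p^n$ leaves, and they leave open how effective it can be made, in particular by dominance rules. We study this question in the worst case.

An instance consists of a simple graph $G=(V,E)$ with $n$ vertices and positive integer edge weights $w_{uv}$, a set $C$ of $p$ colors, nonempty lists $C_v\subseteq C$, integer assignment costs $c(v,a)$, and a symmetric integer matrix $d$ indexed by $C$. A *coloring* is a map $f$ with $f(v)\in C_v$ for all $v$. Its cost is

$$z(f)=\sum_{v\in V}c(v,f(v))+\sum_{uv\in E}w_{uv}\,d(f(u),f(v)),$$

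and $z^*$ denotes the minimum cost. When $d$ is a metric, this is the Metric Labeling Problem of Kleinberg and Tardos [12]. The *discrete* metric, in which distinct colors are at distance 1, gives the problem DMLP of [15]. It contains Multiway Cut with $p$ terminals, which is NP-hard for $p\ge3$ even with unit weights [5].

The exact algorithms known to us for arbitrary graphs are exponential in $n$, even with unit weights. Up to polynomial factors, subset convolution [4] solves DMLP in time $2^n$, and the method of Williams [16] handles a fixed matrix $d$ in time $p^{\omega n/3}$, where $\omega$ is the exponent of matrix multiplication. For the related Min $k$-Cut problem, a base smaller than 2 is obtained in [14].

For satisfiability, the sparsification lemma of Impagliazzo, Paturi and Zane [10] shows that dense instances are no harder than sparse ones, up to a subexponential factor. That lemma discards clauses implied by other clauses. It does not apply to our problem, in which violated constraints are counted. The direct translation of DMLP into 3-SAT spends variables on every edge, and so may have order $n^2$ variables.

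This obstacle has become more significant since subexponential algorithms for satisfiability were announced in 2026; see [1, 8] for work building on them. Hajiaghayi and Mittal [8] point out that, for several problems with edge costs, these algorithms help only on sparse graphs, and they remove this limitation for Steiner Tree.

We prove a sparsification lemma for metric labeling. For a fixed integer metric and bounded weights, the results are the following.

1. For every $\varepsilon>0$, an instance reduces to $2^{\varepsilon n}$ instances on the same vertices with maximum degree $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ (Theorem 2.3).
2. The problem is solvable in time subexponential in $n$ if 3-SAT is solvable in subexponential time. For DMLP with three colors the converse also holds (Theorem 3.2). Our proofs do not use the announced satisfiability algorithms, whose existence we keep as an explicit hypothesis.
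3. Unconditionally, the problem is solvable on chordal graphs in time $2^{O((n\log n)^{2/3})}$, up to a polynomial factor, whatever the clique size (Theorem 3.4).

The reduction preserves all optimal colorings. We show that a reduction of this kind exists exactly for the matrices satisfying $d(a,a)+d(b,b)\le 2d(a,b)$ for all $a,b$, and that it fails if the weights may grow linearly with $n$.

Several ingredients have a history. Estimating the colors around a vertex and then deciding the clear cases is the basis of approximation schemes for dense instances [2, 11]. Our dominance rule is a form of dead-end elimination [6]. The estimates are maintained by multiplicative updates, whose number is bounded by an entropy argument as in [9]. That stability under joint moves limits the number of near-ties is familiar in physics [7]. The form of the conclusion is inspired by container theorems [3, 13], which Zamir [17] applied to exact algorithms. The new step is Lemma 2.7: once the estimates are accurate and no color is dominated, little uncertainty can remain along the edges.

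Section 2 presents the enumeration scheme and proves the sparsification lemma. Section 3 derives the algorithms for arbitrary graphs and for chordal graphs. Section 4 gives the lower bounds, and Section 5 lists open problems.

## 2 An enumeration scheme for metric labeling

Throughout, $\ell\ge2$ is an upper bound on the list sizes, and $B\ge1$ is an integer such that $w_{uv}|d(a,b)-d(a',b')|\le B$ for all edges and colors. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The set of neighbors of $v$ is $N(v)$, and $\log$ is the binary logarithm.

**Definition 2.1** *The matrix $d$ is* attractive *if $d(a,a)+d(b,b)\le2d(a,b)$ for all $a,b\in C$. We put $\kappa=8$ if $d$ is the discrete metric, and $\kappa=p^4$ otherwise.*

Every nonnegative symmetric matrix with zero diagonal is attractive. In particular, every metric is.

The *interaction* between a change from $a$ to $a'$ at $v$ and a change from $b$ to $b'$ at a neighbor $u$ is

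$$I_{vu}(a,a';b,b')=w_{uv}\big(d(a',b')-d(a',b)-d(a,b')+d(a,b)\big).$$

It is an integer of absolute value at most $2B$, and it equals $I_{uv}(b,b';a,a')$. For every color $a_0$,

$$I_{vu}(a,a';b,b')=I_{vu}(a_0,a';b,b')-I_{vu}(a_0,a;b,b'), \tag{1}$$

and the analogous identity holds for the second pair of colors.

**Definition 2.2** *A* restriction *is a family $L$ of nonempty lists $L_v\subseteq C_v$. It* contains *$f$ if $f(v)\in L_v$ for all $v$. An edge $uv$ is* active *in $L$ if $I_{vu}(a,a';b,b')\ne0$ for some $a,a'\in L_v$ and $b,b'\in L_u$. The* degree *of $L$ is the maximum number of active edges at a vertex.*

If $uv$ is not active, fix $a_0\in L_v$ and $b_0\in L_u$. On $L_v\times L_u$ we have $d(a,b)=d(a,b_0)+d(a_0,b)-d(a_0,b_0)$, so the edge can be deleted and its cost moved into the assignment costs. Thus a restriction of degree $\Delta$ is an instance on a graph of maximum degree $\Delta$, in which each remaining coloring has its original cost. An edge with a one-color list at either end is not active, and shortening lists never makes an edge active.

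Call a coloring $f$ *near-optimal* if $z(f)\le z^*+n$.

**Theorem 2.3 (Sparsification)** *Let $d$ be attractive and let $\Delta\ge2$ be an integer. A deterministic algorithm lists at most*

$$2^{\gamma n\log\Delta/\sqrt\Delta},\qquad \gamma=O(\ell^6\kappa^2B^2),$$

*restrictions of degree at most $\Delta$, such that every near-optimal coloring is contained in one of them. Its running time is at most this bound times a polynomial in the input length and $B$. The constant in $\gamma$ is absolute.*

The rest of this section proves the theorem.

### 2.1 An exchange inequality

For a coloring $f$ and a color $a\in C_v$, let $m_f(v,a)$ be the change in cost when $v$ alone is recolored with $a$. A negative interaction makes two changes cheaper together than separately. The next lemma bounds the total of these savings, with no cancellation from positive interactions. It is the only place where attractiveness is used.

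**Lemma 2.4** *Let $d$ be attractive, let $f$ be near-optimal, and let $g$ be any coloring. Put $J_{uv}=I_{vu}(f(v),g(v);f(u),g(u))$. Then*

$$\sum_{uv\in E}J_{uv}^-\le\kappa\Big(n+\sum_{v\in V}m_f(v,g(v))^+\Big).$$

**Proof.** Replacing $f$ by $g$ on a set $X\subseteq V$ changes the cost by

$$\sum_{v\in X}m_f(v,g(v))+\sum_{uv\in E(X)}J_{uv},$$

where $E(X)$ is the set of edges inside $X$. This change is at least $-n$. Hence, whenever $J_{uv}\le0$ on all of $E(X)$,

$$\sum_{uv\in E(X)}J_{uv}^-\le n+\sum_{v\in V}m_f(v,g(v))^+. \tag{2}$$

Call $(f(v),g(v))$ the *type* of $v$. The sign of $J_{uv}$ depends only on the types of $u$ and $v$. If these types are equal, then $J_{uv}\le0$ by attractiveness. For each pair of types, possibly equal, whose interaction is negative, (2) therefore applies to the set of vertices having one of these types. Summing over at most $p^4$ pairs proves the general bound.

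For the discrete metric, choose $S\subseteq C$ uniformly at random and let $X=\{v: f(v)\in S,\ g(v)\notin S\}$. For $uv\in E(X)$ we have $d(f(u),g(v))=d(g(u),f(v))=1$, so $J_{uv}\le0$ and (2) applies.

Consider any edge with $J_{uv}<0$. Both endpoints change color, and either $f(u)=f(v)$ or $g(u)=g(v)$. Thus $\{f(u),f(v)\}$ and $\{g(u),g(v)\}$ are disjoint and have at most three colors in total. The edge lies in $E(X)$ with probability at least $1/8$. Taking expectations in (2) completes the proof. □

### 2.2 Branching and dominance rules

We first describe one round of the reduction. Suppose that $G$ has maximum degree at most $D$, where $D\ge\Delta\ge2$. Set

$$k=\lceil\sqrt\Delta\,\rceil,\qquad R=136\,\ell\kappa B,\qquad \beta=1+\frac1R,\qquad s=\frac{n\log\ell}{k}.$$

For a vertex $v$, colors $a,a'\in C_v$ and a coloring $h$, let

$$\phi_{v,a,a'}(h)=c(v,a')-c(v,a)+\sum_{u\in N(v)}w_{uv}\big(d(a',h(u))-d(a,h(u))\big).$$

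This is the cost of changing $v$ from $a$ to $a'$ when its neighbors are colored by $h$. In particular, $m_f(v,a')=\phi_{v,f(v),a'}(f)$ and $\phi_{v,a',a}=-\phi_{v,a,a'}$.

A node of the enumeration tree stores a restriction $L$, a positive probability vector $y_v$ on each $L_v$, and a set of *marked* vertices. The product $y(h)=\prod_v y_v(h(v))$ is a distribution on the colorings contained in $L$, and serves as a guess of the coloring we are looking for. For distinct $a,a'\in L_v$, let $U(v,a,a')$ be the least integer $U$ such that

$$\beta^{U}\ge2^k\,\mathbb E_{h\sim y}\,\beta^{\phi_{v,a,a'}(h)}. \tag{3}$$

We regard this number as a tentative upper bound on $\phi_{v,a,a'}$. It depends on $y$ only through the vectors $y_u$ with $u\in N(v)$.

At the root, $L_v=C_v$, each $y_v$ is uniform, and all vertices are marked. A node with no marked vertex is a leaf. At any other node, let $v$ be the first marked vertex in a fixed order. The children are as follows.

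1. *Correction.* For each ordered pair of distinct colors $a,a'\in L_v$, create a child in which $y$ is replaced by
$$y'(h)=\frac{y(h)\,\beta^{\phi_{v,a,a'}(h)}}{\mathbb E_{h'\sim y}\,\beta^{\phi_{v,a,a'}(h')}},$$
and all vertices at distance at most two from $v$ are marked. These children are omitted if the path from the root would then contain more than $s$ corrections.

2. *Default.* Create exactly one further child.

   (a) If $U(v,a,a')<-k$ for some pair, take the first such pair and delete $a$ from $L_v$. Rescale $y_v$ and mark all vertices at distance at most two from $v$.

   (b) Otherwise, unmark $v$.

Step 2(a) is the dominance rule. It never empties a list, because $a'$ remains. Since $\phi_{v,a,a'}(h)$ is a sum of functions of the individual colors $h(u)$, $u\in N(v)$, a correction preserves the product form and changes only the vectors $y_u$ of these neighbors.

We shall count with the following bound. For real $x\ge1$ and $t\ge0$, the number of subsets of size at most $t$ of a $q$-element set is at most

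$$x^t(1+1/x)^q\le x^te^{q/x}. \tag{4}$$

**Lemma 2.5** *The tree has depth at most $7\ell D^2n$ and at most $(7\ell^3D^3)^se^{n/D}$ leaves. Each node can be processed in time polynomial in the input length, $B$ and $D$.*

**Proof.** A path contains at most $s\le\ell n$ corrections and at most $\ell n$ deletions. Each of these marks at most $1+D^2$ vertices. Step 2(b) therefore occurs at most $n+2\ell n(1+D^2)$ times, which gives the depth bound.

A leaf is determined by the depths at which corrections occur and by the choice among at most $\ell^2$ pairs at each of them. Apply (4) with $q=7\ell^3D^2n$, $t=s$ and $x=7\ell^3D^3$.

The entries of each $y_u$ are proportional to powers of the rational number $\beta$, with integer exponents of absolute value at most $Bs$. The expectation in (3) factors over $N(v)$. After subtracting $c(v,a')-c(v,a)$, the integer $U(v,a,a')$ has absolute value $O(nB+Rk)$. All calculations can thus be done exactly with numbers of polynomial length. □

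Call a coloring $f$ *stable* if $m_f(v,a)\ge-k$ for all $v$ and all $a\in C_v$.

**Lemma 2.6** *For every stable coloring $f$ there is a leaf whose restriction $L$ contains $f$ and at which*

$$\phi_{v,a,a'}(f)\le U(v,a,a')\qquad\text{and}\qquad U(v,a,a')\ge-k \tag{5}$$

*for all $v$ and all distinct $a,a'\in L_v$.*

**Proof.** Descend from the root. If the current vertex $v$ has a pair with $\phi_{v,a,a'}(f)>U(v,a,a')$, follow the corresponding correction. Otherwise follow the default child.

The color $f(v)$ is never deleted. Its deletion would give $m_f(v,a')\le U(v,f(v),a')<-k$ for some $a'$, contrary to stability.

At the root $y(f)\ge\ell^{-n}$. Deletions do not decrease $y(f)$, and by (3) each correction that we follow multiplies it by more than $2^k$. Since a probability is at most 1, we never need more than $s$ corrections. The required child therefore always exists.

When $v$ is unmarked, (5) holds at $v$. Any later change to $L_v$, or to a vector $y_u$ with $u\in N(v)$, marks $v$ again. Hence (5) holds everywhere at the leaf. □

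### 2.3 The leaves of the enumeration tree

Fix a stable near-optimal coloring $f$ and a leaf $(L,y)$ given by Lemma 2.6. For $a,a'\in L_v$ define

$$A(v,a,a')=\sum_{u\in N(v)}\ \sum_{b\in L_u}y_u(b)\,\big|I_{vu}(a,a';f(u),b)\big|,\qquad A_v=\max_{a,a'\in L_v}A(v,a,a').$$

Thus $A_v$ adds up, in absolute value, the errors of $y$ that matter for the choice at $v$. Condition (5) concerns only sums in which errors of opposite signs may cancel. Nevertheless, the average of $A_v$ has a bound independent of $D$.

**Lemma 2.7** *If $d$ is attractive, then $\sum_vA_v\le R^2kn$.*

**Proof.** Put $t_v=2BA_v/R+2Rk$ and $\mu(v,a,a')=\mathbb E_{h\sim y}\,\phi_{v,a,a'}(h)$. Note that $t_v\ge k\ge1$.

*The surviving colors are nearly tied.* Fix $v$ and distinct $a,a'\in L_v$. For $h\sim y$ we have

$$\phi_{v,a,a'}(h)-\phi_{v,a,a'}(f)=\sum_{u\in N(v)}\xi_u,\qquad \xi_u=I_{vu}(a,a';f(u),h(u)). \tag{6}$$

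The $\xi_u$ are independent, $|\xi_u|\le2B$, and $\sum_u\mathbb E|\xi_u|=A(v,a,a')$. Let $\lambda=\ln\beta$, so that $1/(2R)\le\lambda\le1/R$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\ln\mathbb E\,e^{\lambda\xi_u}\le\lambda\,\mathbb E\xi_u+2B\lambda^2\,\mathbb E|\xi_u|.$$

Summing over $u$ and using (3), we obtain

$$U(v,a,a')\le1+\frac{k\ln2}{\lambda}+\mu(v,a,a')+2B\lambda A_v\le\mu(v,a,a')+t_v.$$

Both $\phi$ and $\mu$ change sign when $a$ and $a'$ are exchanged. Applying (5) to both orders therefore gives

$$|\phi_{v,a,a'}(f)-\mu(v,a,a')|\le t_v,\qquad|\mu(v,a,a')|\le t_v+k. \tag{7}$$

As $f(v)\in L_v$, it follows that

$$m_f(v,a)\le3t_v\qquad\text{for all }a\in L_v. \tag{8}$$

*Large errors force large negative interactions.* For $a\in L_v$ let

$$P(v,a)=\sum_{u\in N(v)}\ \sum_{b\in L_u}y_u(b)\,I_{vu}(f(v),a;f(u),b)^-.$$

Use $|\xi|=\xi+2\xi^-$ in (6), for the pair $(f(v),a)$. By (7),

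$$A(v,f(v),a)=\mu(v,f(v),a)-\phi_{v,f(v),a}(f)+2P(v,a)\le t_v+2P(v,a).$$

This bound is trivially true for $a=f(v)$ as well. By (1), $A(v,a,a')\le A(v,f(v),a)+A(v,f(v),a')$. Since $A(v,a,a)=0$, we conclude that

$$A_v\le2t_v+2\sum_{a\in L_v}P(v,a). \tag{9}$$

*The negative interactions are small.* Choose a random coloring $g$, independently at each vertex. With probability $1/2$ draw $g(v)$ from $y_v$, and otherwise draw it uniformly from $L_v$. For an edge $uv$ and colors $a\in L_v$, $b\in L_u$,

$$\Pr[g(v)=a,\ g(u)=b]\ge\frac{y_u(b)+y_v(a)}{4\ell}.$$

With $J_{uv}$ as in Lemma 2.4, that lemma and (8) now give

$$\frac1{4\ell}\sum_v\sum_{a\in L_v}P(v,a)\le\mathbb E\sum_{uv\in E}J_{uv}^-\le\kappa\Big(n+3\sum_vt_v\Big)\le4\kappa\sum_vt_v.$$

Substituting into (9) and using $34\ell\kappa=R/(4B)$, we get

$$\sum_vA_v\le34\ell\kappa\sum_vt_v=\frac12\sum_vA_v+\frac{R^2kn}{2B}.$$

The lemma follows. □

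### 2.4 Reduction of the degree

At each leaf $(L,y)$, let $b_u$ be a color of largest probability under $y_u$, so that $y_u(b_u)\ge1/\ell$. For $b\in L_u$, let $r_u(b)$ be the number of neighbors $v$ of $u$ such that $I_{vu}(a,a';b,b_u)\ne0$ for some $a,a'\in L_v$. Define

$$M_u=\{b\in L_u: r_u(b)\le\Delta/\ell\}.$$

These lists are nonempty because $r_u(b_u)=0$. They are computed from the leaf alone.

**Lemma 2.8** *At every leaf, the restriction $M$ has degree at most $\Delta$. If $d$ is attractive, then for every near-optimal coloring $f_0$ there is a leaf at which $f_0(u)\notin M_u$ for at most $s'=3\ell^3R^2n/\sqrt\Delta$ vertices $u$.*

**Proof.** Suppose that $uv$ is active in $M$, with $I_{vu}(a,a';b,b')\ne0$. By (1) for the second pair of colors, $v$ is counted in $r_u(b)$ or in $r_u(b')$. The number of active edges at $u$ is thus at most $\sum_{b\in M_u}r_u(b)\le\Delta$.

Starting from $f_0$, recolor single vertices as long as some such change lowers the cost by more than $k$. After at most $n/k$ changes we reach a stable near-optimal coloring $f$. Take the leaf given by Lemma 2.6 for $f$.

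If $v$ is counted in $r_u(f(u))$, then by (1) there is $a\in L_v$ with $I_{vu}(f(v),a;f(u),b_u)\ne0$. Interactions are integers, so $u$ contributes at least $1/\ell$ to $A(v,f(v),a)$. By Lemma 2.7,

$$\sum_ur_u(f(u))\le\ell\sum_v\sum_{a\in L_v}A(v,f(v),a)\le\ell^2R^2kn.$$

Hence $f(u)\notin M_u$ for at most $\ell^3R^2kn/\Delta$ vertices. Add the at most $n/k$ vertices on which $f$ and $f_0$ differ. Since $\sqrt\Delta\le k\le2\sqrt\Delta$, the total is at most $s'$. □

**Proof of Theorem 2.3.** One round works as follows. For each leaf, choose in every possible way at most $s'$ vertices and a color from $C_u$ for each chosen vertex $u$. Output $M$ with the lists of the chosen vertices replaced by these single colors.

The replacement creates no active edge, so every output has degree at most $\Delta$. By Lemma 2.8, every near-optimal coloring is contained in an output. By Lemma 2.5 and by (4) with $q=\ell n$ and $x=\ell D$, the number of outputs is at most

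$$(7\ell^3D^3)^s(\ell D)^{s'}e^{2n/D}\le2^{\gamma_0n\log D/\sqrt\Delta},\qquad\gamma_0=O(\ell^4R^2). \tag{10}$$

It remains to replace $\log D$ by $\log\Delta$. Put $\Delta_j=4^j\Delta$, and let $j_0\ge0$ be the least index with $\Delta_{j_0}\ge n$. Start with the given instance. For $j=j_0-1,\dots,0$, apply one round to every current instance, with degree bound $\Delta_{j+1}$ and target degree $\Delta_j$. After each round, move the inactive edges into the assignment costs.

The parameters $n,\ell,\kappa,B$ remain valid throughout. Restricting lists cannot lower the optimum, so a near-optimal coloring remains near-optimal in every restriction that contains it. It therefore survives all rounds. By (10), the logarithm of the final number of restrictions is at most

$$\gamma_0n\sum_{j\ge0}\frac{2(j+1)+\log\Delta}{2^j\sqrt\Delta}\le\frac{10\gamma_0n\log\Delta}{\sqrt\Delta}.$$

There are $O(\log n)$ rounds, each with $D\le4n$, so the time bound follows from Lemma 2.5. □

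## 3 Subexponential time algorithms

We say that a problem is *subexponential in* a parameter $t$ if, for every $\varepsilon>0$, it can be solved in time $2^{\varepsilon t}$ times a polynomial in the input length. For 3-SAT the parameter is the number of variables. Theorem 3.2 holds both for deterministic algorithms and, by the usual error reduction, for randomized algorithms with bounded error.

### 3.1 DMLP on arbitrary graphs

The following encoding is used here and again in Section 4.

**Remark 3.1** Take the discrete metric on three colors, numbered modulo 3, and divide the vertices into three classes. Give a vertex $v$ of class $i$ the list $\{i,i+1\}$. Put $x_v=1$ if it takes color $i+1$, and $x_v=0$ otherwise. An edge of weight $w$ between $u$ of class $i$ and $v$ of class $i+1$ costs $w(1-x_u+x_ux_v)$. Up to assignment costs and a constant, every edge between different classes thus contributes $wx_ux_v$.

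**Theorem 3.2** *Fix a bound $W$ on the edge weights, and suppose that 3-SAT is subexponential. Then:*

*(i) for every fixed attractive matrix $d$, finding an optimal coloring is subexponential in $n$;*

*(ii) DMLP with any number of colors is subexponential in $\sigma=\sum_v|C_v|$.*

*Conversely, if DMLP with three colors, unit weights and no assignment costs is subexponential in $n$, then 3-SAT is subexponential.*

**Proof.** Suppose first that $\ell$, $\kappa$ and $B$ are constants, as they are in (i). Choose a constant $\Delta$ for which the bound of Theorem 2.3 is at most $2^{\varepsilon n/2}$. It suffices to solve each resulting instance of maximum degree $\Delta$ and keep the best coloring.

In such an instance, subtract constants so that the least assignment cost at each vertex is zero. A color with $c(v,a)>\Delta B$ is never used in an optimal coloring, since changing it to a color of assignment cost zero would be an improvement. Delete these colors.

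Up to a known constant, the objective is now a sum of $O(n)$ bounded nonnegative integers. Encode each color by its position in its list. Each term then depends on $O(1)$ bits. A balanced tree of adders computes the sum with $\sum_{j\ge1}O(jn/2^j)=O(n)$ gates. Consequently, the existence of a coloring of cost at most a given threshold is expressed by a 3-CNF formula with at most $Kn$ variables, for a constant $K$.

Solve these formulas with exponent $\varepsilon/(2K)$ per variable. There are $O(n)$ thresholds, and an optimal coloring is recovered by fixing the variables one at a time. This proves (i).

For (ii), choose a constant $\ell\ge3$ with $(\log\ell)/\ell\le\varepsilon/2$. Enumerate the colors of all vertices with $|C_v|>\ell$. Since $(\log x)/x$ decreases for $x\ge3$, there are at most $2^{\varepsilon\sigma/2}$ choices. Each leaves an instance with lists of size at most $\ell$, with $\kappa=8$ and with $B=W$. The preceding argument solves it in time $2^{\varepsilon n/2}\le2^{\varepsilon\sigma/2}$, up to a polynomial factor.

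For the converse we use the result of [10] that 3-SAT is subexponential if it is subexponential in the number of clauses. By the standard linear-size reduction to Vertex Cover, it suffices to compute the independence number $\alpha(H)$ of a graph $H$ in time subexponential in $|V(H)|+|E(H)|$.

Subdivide each edge of $H$ twice. The resulting graph $H'$ has $\alpha(H')=\alpha(H)+|E(H)|$. Put the original vertices in class 1, and the two new vertices of each edge in classes 2 and 3. We have

$$-\alpha(H')=\min_{x\in\{0,1\}^{V(H')}}\Big(\sum_{uv\in E(H')}x_ux_v-\sum_vx_v\Big).$$

By Remark 3.1 this is a three-color instance with unit weights, in which the two assignment costs of $v$ differ by at most $\deg(v)+1$. A difference of $t$ is simulated by $t$ pendant vertices whose only color is the cheaper one. The instance obtained has linear size and no assignment costs. □

Part (i) includes Multiway Cut with any fixed number of terminals on unweighted simple graphs. It also reaches some problems that are not metric.

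**Remark 3.3** Let $d$ be any fixed symmetric integer matrix, and suppose that $G$ is given with a partition into a fixed number of independent sets. Rename color $a$ as $(i,a)$ on the $i$-th set. Let the cost between $(i,a)$ and $(j,b)$ be $d(a,b)-\min d$ if $i\ne j$, and zero if $i=j$. The new matrix is attractive, and the objective changes by a constant. Theorems 2.3 and 3.2(i) therefore apply. An example is unweighted Max-Cut on graphs given with a proper coloring by a bounded number of colors.

### 3.2 DMLP on chordal graphs

The dynamic program of [15, Section 2.4] applies to chordal graphs, in time exponential in the clique size. Sparsification lets us use it when the cliques are large.

**Theorem 3.4** *For a fixed integer metric $d$ and bounded weights, an optimal coloring of a chordal graph can be found deterministically in time $2^{O((n\log n)^{2/3})}$ times a polynomial in the input length.*

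**Proof.** For $n\ge2$, apply Theorem 2.3 with $\Delta=\lceil(n\log n)^{2/3}\rceil$. It yields $2^{O(\Delta)}$ restrictions. In each of them, remove the vertices with one-color lists and move the costs of their edges into the assignment costs. The remaining induced subgraph of $G$ is chordal.

If the lists of adjacent vertices $u,v$ both contain two distinct colors $a,b$, then $I_{vu}(a,b;a,b)=-2w_{uv}d(a,b)\ne0$, and $uv$ is active. A clique thus has at most $\Delta+1$ vertices whose lists contain a given pair of colors. Every remaining clique therefore has at most $\binom p2(\Delta+1)$ vertices.

Dynamic programming along a perfect elimination ordering, which works for any edge costs and assignment costs, solves the instance in time $p^{O(p^2\Delta)}=2^{O(\Delta)}$ times a polynomial. □

## 4 Lower bounds

We now show that the exponent in Theorem 2.3 is nearly optimal, and that neither attractiveness nor a bound on the weights can be dispensed with. The bounds in this section are unconditional.

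### 4.1 The number of restrictions

**Proposition 4.1** *Let $\Delta\ge2$ and let $n$ be a positive multiple of $16\Delta$. There is an instance with the discrete metric on two colors and unit weights in which at least $2^{n/(8\sqrt\Delta)}$ restrictions of degree at most $\Delta$ are needed to contain all near-optimal colorings.*

**Proof.** Put $m=8\Delta$ and take $q=n/(2m)$ disjoint copies of $K_{m,m}$, with colors 0 and 1. A left vertex pays $m$ for color 1, a right vertex pays $-m$ for color 1, and color 0 is free.

Call a vertex *raised* if it is a left vertex of color 1 or a right vertex of color 0. For $x,x'\in\{0,1\}$ we have $|x-x'|+x-x'=2x(1-x')$. Hence a copy with $X$ raised vertices on the left and $Y$ on the right costs $2XY$, and $z^*=0$.

Let $r=\lfloor\sqrt m\rfloor$, so that $2\sqrt\Delta\le r\le2\Delta$. On each side of each copy, independently raise a uniformly random set of $r$ vertices. The resulting coloring costs $2r^2q\le n$, and is therefore near-optimal.

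Consider a restriction of degree at most $\Delta$ that contains at least one such coloring. An edge between two vertices with full lists is active, so each copy has a side with at most $\Delta$ full lists. On that side at most $r$ vertices are forced to be raised, so at most $\Delta+r\le m/2$ vertices can be raised at all. The random choice on this side is allowed with probability at most $2^{-r}$.

The restriction thus contains the random coloring with probability at most $2^{-rq}\le2^{-n/(8\sqrt\Delta)}$. □

### 4.2 The cost matrix

**Proposition 4.2** *If $d$ is not attractive, then for every even $n$ there is an instance with unit weights in which at least $2^{-\Delta-1}\binom n{n/2}$ restrictions of degree at most $\Delta$ are needed to contain all optimal colorings.*

**Proof.** Choose $a,b$ with $\delta=d(a,a)+d(b,b)-2d(a,b)>0$, and take $K_n$ with all lists equal to $\{a,b\}$. If $t$ vertices have color $b$, the edges cost $\delta\binom t2$ plus an affine function of $t$ with integer coefficients. Choose the assignment costs so that the total is $\delta\big(\binom t2-tn/2\big)$ plus a constant. Every coloring with $t=n/2$ is then optimal.

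Any two vertices with full lists are joined by an active edge. A restriction of degree at most $\Delta$ therefore contains at most $2^{\Delta+1}$ colorings. □

### 4.3 The edge weights

**Proposition 4.3** *Max-Cut on a simple graph $H$ with $h$ vertices reduces to DMLP with assignment costs, three colors, $3h$ vertices and weights at most $2h$. For $H=K_h$ with $h$ even, at least $2^{-2\Delta-1}\binom h{h/2}$ restrictions of degree at most $\Delta$ are needed to contain all optimal colorings of this instance.*

**Proof.** In the encoding of Remark 3.1, an edge of weight $2t$ together with suitable integer assignment costs charges $t$ if the bits of its endpoints are equal, and zero otherwise.

For each vertex $v$ of $H$ create $v_1,v_2,v_3$, in classes 1, 2, 3. Add the edges $v_1v_3$ and $v_3v_2$ with $t=h$. Orient $H$ arbitrarily, and for each arc $uv$ add the edge $u_1v_2$ with $t=1$.

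Every optimal coloring has $x_{v_1}=x_{v_2}\ne x_{v_3}$ for all $v$. Otherwise, resetting $v_2$ and $v_3$ would save at least $h$ and cost at most $h-1$. The remaining cost is the number of uncut edges of $H$, so optimal colorings correspond to maximum cuts.

For $H=K_h$ there are $\binom h{h/2}$ optimal colorings. Given a restriction of degree at most $\Delta$, suppose that $q$ vertices of $H$ take both values among the optimal colorings it contains. Every pair of them gives an active edge, and each such edge has an endpoint among their $q$ copies in class 1. Hence $\binom q2\le q\Delta$, and so $q\le2\Delta+1$. The restriction contains at most $2^q$ optimal colorings. □

## 5 Conclusions

For a fixed metric and bounded integer weights, one branching rule and one dominance rule reduce metric labeling on any simple graph to subexponentially many instances of bounded degree. As a result, a subexponential algorithm for 3-SAT gives one for these labeling problems in terms of the number of vertices alone. The following questions remain open here.

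1. Can the factor $\log\Delta$ between Theorem 2.3 and Proposition 4.1 be removed? A better exponent may also be possible if only one optimal coloring has to be kept.
2. Does Theorem 3.2 extend, with parameter $n$, to unweighted Multiway Cut with an unbounded number of terminals? Part (ii) gives only the parameter $np$.
3. Is there a different kind of reduction for unbounded weights? By Proposition 4.3 it would also apply to Max-Cut on dense graphs, and it could not preserve all optimal colorings by shortening lists.
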